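# Implicit AdaGrad by Overparameterization: Depth Widens the Range of Optimal Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

To guarantee the optimal convergence rate, stochastic gradient descent (SGD) on a linear model needs a learning rate that is correct up to a constant factor. This paper shows that depth relaxes the requirement, and determines by how much. We consider linear networks with scalar hidden layers, trained by unmodified SGD with one constant learning rate on a convex, possibly non-smooth loss. The second-order term discarded in the analysis of Arora, Cohen and Hazan turns out to implement the AdaGrad schedule. We prove a non-asymptotic regret bound of AdaGrad type. It gives the optimal rate over a range of learning rates whose endpoints differ by a factor of order $\kappa^{1-1/N}$, where $N$ is the depth and $\kappa$ is the effective dimension of the stochastic gradients. A matching lower bound shows that this range is exact at every depth. We also prove that the known end-to-end update rule does not reproduce the effect.

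## 1 Introduction

Can a network tune its own learning rate? Arora, Cohen and Hazan (2018) showed that replacing a linear model by a deep linear network preconditions gradient descent, and compared the effect to AdaGrad (Duchi et al., 2011). The comparison is incomplete. Their preconditioner depends only on the current predictor, and it grows as the predictor leaves the origin. AdaGrad's step size depends on the history, and it *shrinks* as squared gradients accumulate.

Their derivation drops terms of order $\eta^2$, where $\eta$ is the learning rate. This is harmless over $1/\eta$ steps. Stochastic optimization, however, runs for about $1/\eta^2$ steps. We ask what the dropped terms do to the convergence rate, and find that they supply the missing half of AdaGrad.

Let $D$ be the norm of the optimum, let $G$ bound the stochastic gradients, and let $m$ be the learning rate in units of its classically tuned value. After $T$ steps, the worst-case average excess loss of SGD on a linear model has order

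$$\frac{DG}{\sqrt T}\Big(\frac1m+m\Big).\tag{1}$$

The choice $m\approx1$ gives the minimax rate for Lipschitz convex problems (Nemirovski and Yudin, 1983). We show that at depth $N$, for long enough runs, Equation 1 becomes

$$\frac{DG}{\sqrt T}\Big(\frac{\Lambda}{m}+1+\frac{m}{\kappa^{1-1/N}}\Big).\tag{2}$$

Here $\Lambda$ is the cost of leaving the initialization, and $\kappa$ is an effective dimension, equal to $d$ for isotropic inputs of norm $\sqrt d$. One extra scalar therefore lets the learning rate be $\sqrt d$ times too large at no cost in the rate. Two extra scalars allow $d^{2/3}$, and so on. All three terms of Equation 2 are necessary.

Section 2 surveys earlier work, and Section 3 explains the mechanism with one extra scalar. Section 4 fixes the setting. Section 5 states the regret bound and identifies the implicit schedule. Section 6 separates the network from its end-to-end rule, and Section 7 gives the matching lower bound. Complete proofs are in Appendix A.

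## 2 Related Work

Implicit learning rate decay is well known in *normalized* models. There the loss ignores the norm of a weight vector, and each step increases that norm (Salimans and Kingma, 2016). Wu et al. (2018) and Tanaka and Kunin (2021) related this to adaptive methods. Arora et al. (2019) proved convergence to stationary points of smooth objectives, with a separately tuned rate for the unnormalized parameters. Our mechanism is a relative of theirs. In our setting nothing is normalized, the norm is not monotone, and all layers share one learning rate. This is why the range of good learning rates is finite and depends on depth.

Finite steps and noise break the conservation laws of gradient flow (Kunin et al., 2021). Li et al. (2022) derived the resulting drift along a manifold of minimizers of a smooth loss as $\eta\to0$. Ziyin et al. (2024) characterized its equilibria by a balance of noise between layers. That principle predicts the level at which our schedule stops decaying. These works do not bound the loss accumulated on the way.

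Gradient flow on a single-output linear network is a time-warped mirror flow (Azulay et al., 2021; Vega et al., 2026). Our Equation 9 is a discrete form of this fact. Rates for reparameterized convex problems were obtained by Ghai et al. (2022), Fatkhullin et al. (2023), Barakat et al. (2026) and Tyurin et al. (2026). These results concern invertible reparameterizations and tuned algorithms, and treat second-order terms as errors. Here those terms are the source of the guarantee.

Among explicit methods, the closest are scalar AdaGrad (Streeter and McMahan, 2010), the distance-over-gradients step size (Ivgi et al., 2023), and the reduction of Cutkosky and Orabona (2018), which learns a magnitude and a direction with two purpose-built algorithms. We know of no earlier AdaGrad-type bound for plain SGD on an unnormalized linear network, and of no sharp account of how its tolerance to the learning rate depends on depth.

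## 3 Warmup: One Extra Scalar

Write a predictor as $w=au$, with $a\in\mathbb R$ and $u\in\mathbb R^d$. Given a stochastic gradient $g$ with respect to $w$, SGD performs

$$u\leftarrow u-\eta a g,\qquad a\leftarrow a-\eta\langle g,u\rangle .$$

In directions orthogonal to $w$, the effective learning rate is $h=\eta a^2$.

**Observation 1.** *One step changes the imbalance $q=\|u\|^2-a^2$ by exactly $\eta^2\big(a^2\|g\|^2-\langle g,u\rangle^2\big)$.*

This follows by expanding the squares. The rest of this section is heuristic.

The positive term involves all $d$ coordinates of $g$, and the negative term only one. So $q$ grows, and eventually $q\approx\|u\|^2$. Meanwhile the loss holds $\|w\|=a\|u\|$ near $D$, which forces $a^2\approx D^2/q$. Each step then adds about $2\eta^2D^2\|g\|^2$ to $q^2$, and

$$h_t\approx\frac{\eta D^2}{q_t}\approx\frac{D}{\sqrt{2\sum_{r<t}\|g_r\|^2}} .$$

The learning rate $\eta$ has cancelled. What remains is the scalar AdaGrad schedule, with its numerator correctly set to $D$. The decay lasts until the two terms of Observation 1 balance.

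## 4 Linear Neural Networks

Let $L:\mathbb R^d\to\mathbb R$ be convex and $\sigma$-Lipschitz, with a minimizer $w^*$ of norm $D>0$. At step $t$ we receive a stochastic subgradient $g_t$ at the current predictor $w_t$. Writing $\mathbb E_t$ for expectation given the past, we assume

$$\mathbb E_t g_t\in\partial L(w_t),\qquad \|g_t\|\le G,\qquad \mathbb E_t\,g_tg_t^\top\preceq\sigma^2I,\tag{3}$$

where $\sigma\le G$. The *effective dimension* is $\kappa=G^2/\sigma^2$. For the absolute, hinge and logistic losses, one may take $G$ to be a bound on the inputs and $\sigma^2$ to be the top eigenvalue of their second moment matrix.

We also assume that

$$\gamma:=\frac1D\inf\big\{L(w)-L(w^*):\ \|w\|\le D/2\ \text{ or }\ \|w\|\ge2D\big\}$$

is positive. This always holds when the minimizer is unique. The value of $\gamma$ will affect when our bound applies, but not its size.

The network has depth $N\ge2$ and hidden layers of width one, as in most experiments of Arora et al. (2018). Thus $w=a^{(N)}\cdots a^{(2)}u$. We initialize $u_0=0$ and set every scalar to $\alpha\in(0,D^{1/N}]$. The scalars remain equal, and we call their common value $a_t$. With $s_t=a_t^{N-1}$, SGD on all layers reads

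$$w_t=s_tu_t,\qquad u_{t+1}=u_t-\eta s_tg_t,\qquad a_{t+1}=a_t-\eta a_t^{N-2}\langle g_t,u_t\rangle.\tag{4}$$

The effective learning rate is $h_t=\eta s_t^2$. We measure performance by the regret

$$\mathcal R_T=\sum_{t<T}\big(L(w_t)-L(w^*)\big).$$

By convexity, $\mathcal R_T/T$ also bounds the excess loss of the averaged predictor. Finally, set

$$\hat\eta=\eta D^{1-2/N},\qquad m=\hat\eta G\sqrt T,\qquad
\Lambda=\begin{cases}1+\log(D^{1/2}/\alpha),&N=2,\\ (D^{1/N}/\alpha)^{N-2},&N\ge3.\end{cases}\tag{5}$$

## 5 Implicit Dynamics of Stochastic Gradient Descent

Our main result concerns the exact iteration in Equation 4, with no passage to continuous time.

**Theorem 1.** *There are $\varepsilon,C>0$, depending only on $N$, with the following property. Let $\delta\in(0,1)$, and suppose*

$$\hat\eta\,\big(G^2+\sigma^2m^{N/(N-1)}\big)\log\frac{8(T+1)}{\delta}\ \le\ \varepsilon\,\frac{\gamma^2}{\sigma}.\tag{6}$$

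*Write $S=\sum_{t<T}\|g_t\|^2$. Then, with probability at least $1-\delta$,*

$$\mathcal R_T\le CD\Big(\frac{\Lambda}{\hat\eta}+\sqrt S+\hat\eta\,S^{1/N}(\sigma^2T)^{1-1/N}+\sigma\sqrt{T\log(2/\delta)}\Big).\tag{7}$$

*Proof (sketch; the complete argument is in Appendix A.1).* Write $\Delta x_t=x_{t+1}-x_t$ and $q_t=\|u_t\|^2-a_t^2$. Since $a_t\Delta a_t=-\eta\langle g_t,w_t\rangle$, Equation 4 gives two exact identities, the second for any $z\in\mathbb R^d$:

$$\Delta q_t=\eta^2s_t^2\|g_t\|^2-(\Delta a_t)^2,\tag{8}$$

$$\eta s_t\langle g_t,w_t-z\rangle=\langle\Delta u_t,z\rangle-a_t^N\Delta a_t.\tag{9}$$

We show that $\|w_t\|$ reaches order $D$ and stays there, even as the layers become very unbalanced. Equation 8 then controls $q_t$ by $\sqrt S$. Multiplying Equation 9 by a weight of order $\|u_t\|$ and summing by parts bounds the regret in terms of $q_T$ and $\sum(\Delta a_t)^2$. A second use of Equation 8 bounds the latter sum. ∎

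The term $D\sqrt S$ is the regret bound of scalar AdaGrad tuned with knowledge of $D$. Substituting $S\le G^2T$ gives Equation 2 whenever $\log(2/\delta)=O(\kappa)$. The rate $DG/\sqrt T$ is thus attained throughout the range

$$\Lambda\le m\le\kappa^{1-1/N}.$$

For fixed $m$, Equation 6 holds once $T$ is large enough. Within the above range, and when $\gamma$ is comparable to $\sigma$, it asks that $\hat\eta G^2$ be smaller than $\sigma$ by a logarithmic factor. Apart from that factor, this is also what Equation 1 needs in order to improve on the trivial bound $\sigma D$.

At depth two we have $\hat\eta=\eta$, so the learning rate need not depend on $D$. The choice $\eta=1/(\sigma\sqrt T)$ gives

$$\mathcal R_T\le CD\Big(\sqrt S+\sigma\sqrt T\,\big(1+\log(D/\alpha^2)+\sqrt{\log(2/\delta)}\big)\Big).$$

This choice uses neither $D$ nor $G$. Not knowing $D$ costs a logarithm, which multiplies $\sigma$ rather than $G$.

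The schedule predicted in Section 3 is indeed followed, at every depth.

**Claim 1.** *In the setting of Theorem 1, suppose also that $\|g_t\|\ge G/4$ for all $t$. With probability at least $1-\delta$ there is a time $\tau\le C\Lambda/(\hat\eta\gamma)$ such that*

$$\frac1C\cdot\frac{D}{G\sqrt{t-\tau}}\le h_t\le C\cdot\frac{D}{G\sqrt{t-\tau}}$$

*for all $t\in(\tau,T]$ with $1\le\hat\eta G\sqrt{t-\tau}\le\kappa^{1-1/N}$. Here $C$ depends only on $N$.*

*Proof.* See Appendix A.2. ∎

## 6 The Effect Cannot Be Attained via the End-to-End Rule

Both of our lower bounds use one problem. Let $d\ge4$, let $w^*$ be a unit vector, and set

$$L(w)=\tfrac12\|w-w^*\|,\qquad g_t=\nabla L(w_t)+\tfrac12\zeta_t.\tag{10}$$

The $\zeta_t$ are independent and uniform on $\{\pm1\}^d$, and $\nabla L(w^*):=0$. Our assumptions hold with $D=\sigma=1$, $G=\sqrt d$, $\kappa=d$ and $\gamma=1/4$. Moreover $\|g_t\|\ge G/4$.

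The end-to-end rule of Arora et al. (2018), without weight decay, is

$$w_{t+1}=w_t-\eta P(w_t)g_t,\qquad P(w)=\|w\|^{2-2/N}\Big(I+(N-1)\frac{ww^\top}{\|w\|^2}\Big).\tag{11}$$

For $N=1$ this is ordinary SGD, and for $N\geq2$ one sets $P(0)=0$.

**Theorem 2.** *For each $N\ge1$ there are $c,C>0$ such that, if $\eta d\le c$, the rule in Equation 11 applied to the problem in Equation 10 satisfies, from any starting point,*

$$\mathbb E\sum_{t<T}\min\{L(w_t),1\}\ \ge\ c\,\eta dT-\frac C\eta\ =\ \sqrt{dT}\Big(cm-\frac Cm\Big).$$

*Proof.* We track a smooth cutoff of $\|w-w^*\|^2$; see Appendix A.3. ∎

The losses are truncated, so the bound is not an artifact of rare large values. At $m=d^{1-1/N}$, with $d$ large, the rule is worse than the network it models by a factor of order $d^{1-1/N}$. The gap persists as $T\to\infty$, although $\eta$ then tends to zero.

## 7 Sharpness of the Range

On the same problem, the network itself attains every term of Equation 2.

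**Theorem 3.** *For each $N\ge2$ there is $c>0$ with the following property. Fix $d\ge4$, $\alpha\in(0,1/8]$ and $m>0$. Run Equation 4 on the problem in Equation 10 with $\eta=m/\sqrt{dT}$. With probability tending to one as $T\to\infty$,*

$$\mathcal R_T\ \ge\ c\sqrt{dT}\Big(\frac\Lambda m+1+\frac{m}{d^{1-1/N}}\Big).$$

*Proof (sketch; the complete argument is in Appendix A.4).* The first term is paid while leaving the origin. The second is paid while the imbalance grows. The third comes from the fluctuations of the scalars after the schedule has stopped decaying. ∎

For a fixed initialization and large $d$, the learning rates that achieve regret $O(\sqrt{dT})$ therefore span a factor of $\Theta(d^{1-1/N})$. Each additional layer strictly increases the exponent.

## 8 Conclusion

A linear network trained by SGD records its accumulated squared gradients in the imbalance between its layers. The imbalance then sets the effective learning rate as AdaGrad would. This yields an AdaGrad-type regret bound and an exact exponent for the range of optimal learning rates. Arora et al. (2018) asked whether overparameterization can be quantified in the way explicit adaptive methods are. For stochastic convex optimization it can, through a term their update rule omits.

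The results have limits. They concern a single output and a fixed loss, whereas AdaGrad also handles adversarial sequences. They require Equation 6, and the constants grow with depth. The gain is freedom from tuning, since a perfectly tuned linear model has the same worst-case rate.

## A Deferred Proofs

Divide every layer by $D^{1/N}$ and replace $L(w)$ by $L(Dw)/D$. This preserves $g_t,G,\sigma,\gamma,\Lambda$, turns $\eta$ into $\hat\eta$, and divides $\mathcal R_T$ and $h_t$ by $D$. We may therefore assume $D=1$, $\hat\eta=\eta$ and $\alpha\le1$.

The letters $c,C$ denote positive constants that depend only on $N$ and may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$. These constants never depend on $\varepsilon$, which is chosen last. Put

$$e_t=L(w_t)-L(w^*),\qquad \xi_t=g_t-\mathbb E_tg_t,$$

$$\ell=\log\frac{8(T+1)}\delta,\qquad \bar G^2=G^2+\sigma^2m^{N/(N-1)}.$$

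Evaluating $L$ at $w^*/2$ shows $\gamma\le\sigma$. Hence Equation 6 gives

$$\eta\ell\bar G^2\le\varepsilon\gamma^2/\sigma\le\varepsilon\gamma,\qquad\eta\ell G\le\varepsilon.\tag{12}$$

Let $Y_t(z)=\langle u_t,z\rangle-a_t^{N+1}/(N+1)$ and $Y_t=Y_t(w^*)$. Whenever $a_t>0$ and $|\Delta a_t|\le a_t/2$, Equation 9 and Taylor's theorem give

$$\eta s_t\langle g_t,w_t-z\rangle=\Delta Y_t(z)+\tilde s_t(\Delta a_t)^2,\qquad\tilde s_t\asymp s_t.\tag{13}$$

All concentration estimates come from Lemma 1, at the end of Appendix A.1.

### A.1 Proof of Theorem 1

Let $\tau$ be the first time with $e_t<\gamma$, or $T$ if there is no such time before $T$.

**Step 1: the regret before time $\tau$.** We show by induction that, for $t\le\tau$,

$$0<a_t\le3,\qquad\|u_t\|\le2a_t.\tag{I}$$

This holds at $t=0$. When it holds at time $r$, we have $s_r\le Ca_r$, $\|w_r\|\le C$, and $|\Delta a_r|\le2\eta Gs_r\le a_r/2$. Define

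$$A_t=\alpha+\eta\sum_{r<t}s_re_r,\qquad B_t=\eta\sum_{r<t}s_r,\qquad\bar a_t=\max_{r\le t}a_r.$$

For $t\le\tau$ we have $\gamma B_t\le A_t-\alpha$.

Let $v_r$ be either $-u_r/a_r$ or $w^*-w_r$. For each choice and each $j\in\{0,\dots,T\}$, apply Lemma 1 to

$$X_r=\lambda_j\eta s_r\langle\xi_r,v_r\rangle,\qquad\lambda_j=\frac{\sqrt\varepsilon\,\gamma}{\eta G^22^j\alpha},$$

with $X_r$ replaced by zero unless (I) holds at time $r$ and $a_r\le2^j\alpha$. We have

$$|X_r|\le C\sqrt\varepsilon\le1,\qquad \frac{\mathbb E_rX_r^2}{\lambda_j}\le C\sqrt\varepsilon\,\gamma\eta s_r,\qquad\frac{\ell}{\lambda_j}\le\sqrt\varepsilon\,\frac\gamma\sigma2^j\alpha$$

at the retained times. We work on the event that all $2(T+1)$ conclusions hold.

Suppose $t\le\tau$ and (I) holds at all earlier times. Then $a_t>0$ and $\bar a_t\le2^T\alpha$. Choosing $j$ with $\bar a_t\le2^j\alpha\le2\bar a_t$ gives

$$\eta\sum_{r<t}s_r\langle\xi_r,v_r\rangle\le C\sqrt\varepsilon\Big(\gamma B_t+\frac\gamma\sigma\bar a_t\Big).\tag{14}$$

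For $v_r=-u_r/a_r$ we have $\Delta a_r=\eta s_r\langle g_r,v_r\rangle$. Since $\|\mathbb E_rg_r\|\le\sigma$, it follows that $a_t\le\alpha+C\sigma B_t+C\sqrt\varepsilon\,\bar a_t$. The same bound holds at earlier times, so

$$\bar a_t\le2\alpha+C\frac\sigma\gamma(A_t-\alpha)\le C\frac\sigma\gamma A_t.\tag{15}$$

The right side of Equation 14 is thus at most $C\sqrt\varepsilon A_t$. Equations 12 and 15 also give

$$\eta^2G^2\sum_{r<t}s_r^2\le C\eta G^2\bar a_tB_t\le C\varepsilon A_t^2,\qquad
\sum_{r<t}\tilde s_r(\Delta a_r)^2\le C\eta G^2B_t\le C\varepsilon A_t.$$

Sum Equation 13 with $z=w^*$. Using convexity, Equation 14 with $v_r=w^*-w_r$, and $Y_0\ge-\alpha/3$, we obtain

$$\|u_t\|-\frac{a_t^{N+1}}{N+1}\ \ge\ Y_t\ \ge\ A_t-\tfrac43\alpha-C\sqrt\varepsilon A_t\ \ge\ \tfrac12A_t-\tfrac43\alpha.\tag{16}$$

In particular $A_t\le3(\|u_t\|+\alpha)$. Summing Equation 8 now yields

$$a_t^2\ge\|u_t\|^2+\alpha^2-C\varepsilon A_t^2\ge\tfrac12\big(\|u_t\|^2+\alpha^2\big)\ge A_t^2/36.$$

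So $\|u_t\|\le2a_t$. Equation 16 then gives $a_t^{N+1}/(N+1)\le2a_t+1$, which forces $a_t\le3$. This completes the induction, and also shows $A_t\le6a_t\le18$.

For $r<\tau$ we have $e_r\le C\sigma$. By Equation 15, $\Delta A_r\le C\eta(\sigma^2/\gamma)A_r\le A_r$. Therefore

$$\eta\sum_{r<\tau}e_r=\sum_{r<\tau}\frac{\Delta A_r}{s_r}\le C\int_\alpha^{18}x^{1-N}dx\le C\Lambda.\tag{17}$$

This implies $\tau\le C\Lambda/(\eta\gamma)$. If $\tau=T$ we are done, so assume $\tau<T$.

**Step 2: consequences of confinement.** Consider the condition

$$a_t>0,\qquad\tfrac14\le\|w_t\|\le4,\qquad Q_t:=q_t+10\ge1.\tag{J}$$

It holds at time $\tau$, with $Q_\tau\le37$, by (I) and the definition of $\gamma$. It implies $a_t\le4$, since otherwise $\|u_t\|^2>7$ and $\|w_t\|>4$. Hence $\|u_t\|\ge c$, and

$$\|u_t\|^2\asymp Q_t,\qquad s_t^2\asymp\frac1{Q_t},\qquad a_t^{-2}\asymp Q_t^{1/(N-1)},\qquad|Y_t|\le C\sqrt{Q_t}.\tag{18}$$

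By Cauchy–Schwarz in Equation 8, $\Delta q_t\ge-\eta^2a_t^{2N-4}\|g_t\|^2q_t$. Under (J) this gives $q_{t+1}\ge\min\{q_t,0\}$, so the last part of (J) passes to time $t+1$.

Equations 8 and 18 also give $Q_{t+1}\le Q_t+C\eta^2\|g_t\|^2/Q_t$, and hence $Q_{t+1}^2\le Q_t^2+C\eta^2\|g_t\|^2$. If (J) holds throughout $[\tau,t]$, then

$$Q_t\le C\Big(1+\eta\Big(\sum_{\tau\le r<t}\|g_r\|^2\Big)^{1/2}\Big)\le C(1+m).\tag{19}$$

It follows that $\sigma^2\le C\bar G^2a_t^{2N}$. Combining this with Equation 12 and $a_t\le4$ gives

$$\eta\ell\sigma^2\le C\varepsilon\gamma a_t^{N+2},\qquad\eta\ell G\le C\varepsilon a_t^2,\qquad\eta G^2s_t^2\le C\varepsilon\gamma a_t^N.\tag{20}$$

In particular $|\Delta a_t|\le4\eta G/a_t\le C\varepsilon a_t\le a_t/2$, and $|\Delta Q_t|\le1/2$.

**Step 3: confinement.** We show that (J) holds throughout $[\tau,T]$. Fix $k<T$. Consider the event, determined at time $k$, that $\tau\le k$, (I) holds at $\tau$, (J) holds on $[\tau,k]$, and $e_k<\gamma$. On this event $1/2<\|w_k\|<2$.

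Write $a=a_k$ and $s=s_k$. For a small constant $\beta=\beta(N)$, set

$$\rho=\beta^2a^N\le1,\qquad z=w_k+\rho(w^*-w_k).$$

Call a time $r$ *close* if $|a_r-a|\le\beta a$ and $\|u_r-z/s\|\le\beta a$. Time $k$ is close. At a close time,

$$\|w_r-w_k\|\le C\beta\le\tfrac14,\tag{21}$$

so the first two parts of (J) hold. Also $|\Delta a_r|\le C\varepsilon a$ by Equation 20.

Define the potential

$$V_r=\tfrac12\|u_r-z/s\|^2+\int_a^{a_r}x\big((x/a)^{N-1}-1\big)\,dx.$$

We have $V_k\le\frac92\beta^4a^2$. Whenever $a_r\ge a/2$,

$$V_r\ge\tfrac12\|u_r-z/s\|^2+\tfrac14(a_r-a)^2.\tag{22}$$

Up to an additive constant, $V_r=q_r/2-Y_r(z)/s$. At a close time, Equations 8 and 13 therefore give

$$\Delta V_r\le Z_r:=-\eta\frac{s_r}s\langle g_r,w_r-z\rangle+C\eta^2s^2G^2+C\eta^2\frac{\langle g_r,w_r\rangle^2}{a^2}.$$

By Equations 3 and 20, $|Z_r|\le C\eta G$ and $\mathbb E_rZ_r^2\le C\eta^2\sigma^2$. If in addition $e_r\ge\gamma$, convexity gives

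$$\mathbb E_r\langle g_r,w_r-z\rangle\ge L(w_r)-L(z)\ge\gamma-(1-\rho)e_k\ge\rho\gamma.$$

In that case Equation 20 yields $\mathbb E_rZ_r\le-(c\beta^2-C\varepsilon)\eta\gamma a^N$.

Call $r>k$ *active* if all times in $(k,r]$ are close and have excess loss at least $\gamma$. Apply Lemma 1 to $X_r=\ell Z_r/(\beta^4a^2)$ at active times, and $X_r=0$ otherwise. By Equation 20, $|X_r|\le C\varepsilon\beta^{-4}$, and at active times

$$\mathbb E_rX_r+\mathbb E_rX_r^2\le\frac{\ell\eta\gamma a^N}{\beta^4a^2}\big(-c\beta^2+C\varepsilon+C\varepsilon\beta^{-4}\big).$$

For small $\varepsilon$ the first bound is at most one and the second is negative. So, except with probability $e^{-\ell}$, every partial sum of $Z_r$ over active times is at most $\beta^4a^2$.

We also have $\Delta V_k\le C\eta G\le\beta^4a^2$. Thus $V_{r+1}\le7\beta^4a^2$ whenever $r=k$ or $r$ is active. Since $a_{r+1}\ge a/2$, Equation 22 shows that $r+1$ is close. Hence all times are close up to and including the next one with excess loss below $\gamma$. A union bound over $k$, and induction from $k=\tau$, prove (J) on $[\tau,T]$.

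**Step 4: the regret after time $\tau$.** Sums without limits now run over $\tau\le t<T$. Put

$$\pi_t=s_t\sqrt{Q_t}\asymp1,\qquad H=\sum(\Delta a_t)^2,\qquad S_\parallel=\sum\langle g_t,w_t\rangle^2.$$

Multiply Equation 13 by $\sqrt{Q_t}$ and sum by parts. By Equation 18, $|Y_{t+1}\,\Delta\sqrt{Q_t}|\le C|\Delta Q_t|$. By Equation 8, $|\Delta Q_t|\le\Delta Q_t+2(\Delta a_t)^2$. Together with Equation 19, these give

$$\eta\sum\pi_t\langle g_t,w_t-w^*\rangle\le C\Big(Q_\tau+Q_T+\sum|\Delta Q_t|+H\Big)\le C\big(1+\eta\sqrt S+H\big).\tag{23}$$

To bound $H$, fix a level $K>0$. Since $(\Delta a_t)^2=\eta^2\langle g_t,w_t\rangle^2/a_t^2$, the steps with $Q_t<2K$ contribute at most $C\eta^2K^{1/(N-1)}S_\parallel$.

For the other steps, consider $\max\{Q_t,K\}$, and recall that $Q_{t+1}/Q_t\in[\frac12,\frac32]$. Its increment is zero when $Q_t<K/2$. Otherwise the increment is at most $\eta^2s_t^2\|g_t\|^2\le C\eta^2\|g_t\|^2/K$. When $Q_t\ge2K$ the increment equals $\Delta Q_t$, so this bound improves by $(\Delta a_t)^2$. Summing the increments gives

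$$\sum_{t:\,Q_t\ge2K}(\Delta a_t)^2\le37+C\eta^2S/K.$$

Optimizing over $K$, we conclude that

$$H\le C\big(1+\eta^2S^{1/N}S_\parallel^{1-1/N}\big).\tag{24}$$

Next apply Lemma 1, from each starting time $k$, to $\langle g_r,w_r\rangle^2\mathbf 1\{\|w_r\|\le4\}/(16G^2)$. This gives, for all $\tau\le k\le t\le T$,

$$\sum_{k\le r<t}\langle g_r,w_r\rangle^2\le32\sigma^2(t-k)+16G^2\ell.\tag{25}$$

Since $\eta^2G^2\ell\le1$, the last term contributes at most $C(\eta^2S)^{1/N}\le C(1+\eta\sqrt S)$ to Equation 24.

Finally, let $\ell_0=\log(2/\delta)$ and $\lambda=\min\{c/G,\sqrt{\ell_0/T}/\sigma\}$. Apply Lemma 1, with $\ell_0$ in place of $\ell$, to $\lambda\pi_t\langle\xi_t,w^*-w_t\rangle$, replaced by zero if $t<\tau$ or (J) fails. Convexity then gives

$$\sum\pi_te_t\le\sum\pi_t\langle g_t,w_t-w^*\rangle+C\sigma\sqrt{T\ell_0}+CG\ell_0.$$

Here $G\ell_0\le1/\eta$. Combining this with Equations 17 and 23–25 proves Equation 7. The total failure probability is at most $(4T+2)e^{-\ell}+e^{-\ell_0}\le\delta$. ∎

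The following is a standard form of the argument of Freedman (1975).

**Lemma 1.** *Let $X_r\in[-1,1]$ be determined by time $r+1$. Fix $k$ and $\ell>0$. With probability at least $1-e^{-\ell}$, simultaneously for all $t\ge k$,*

$$\sum_{k\le r<t}X_r\le\sum_{k\le r<t}\big(\mathbb E_rX_r+\mathbb E_rX_r^2\big)+\ell.$$

*Proof.* For $x\le1$ we have $e^x\le1+x+x^2$. Hence $\exp\sum_{k\le r<t}(X_r-\mathbb E_rX_r-\mathbb E_rX_r^2)$ is a non-negative supermartingale starting at one. It exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎

### A.2 Proof of Claim 1

Work on the event of Appendix A.1, and put $K_*=\kappa^{1-1/N}$. By Equation 18, $h_t\asymp\eta/Q_t$, so Equation 19 gives the lower bound on $h_t$. For the upper bound, we prove that

$$Q_t\ge c\min\{\eta G\sqrt{t-\tau},\,K_*\}\qquad(\tau<t\le T).\tag{26}$$

Let $K=\theta\min\{\eta G\sqrt{t-\tau},K_*\}$ for a small constant $\theta=\theta(N)$. We may assume $Q_t<K$. Let $k\ge\tau$ be minimal such that $Q_r<K$ throughout $[k,t]$. Equations 8, 18 and 25, with $\|g_r\|\ge G/4$, give

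$$Q_t-Q_k\ge\eta^2(t-k)\Big(\frac{cG^2}K-C\sigma^2K^{1/(N-1)}\Big)-C\eta^2K^{1/(N-1)}G^2\ell.$$

Since $K^{N/(N-1)}\le\theta\kappa$, the bracket is at least $cG^2/(2K)$ for small $\theta$. Since $K^{1/(N-1)}\le G/\sigma$, Equation 12 bounds the subtracted final term by $C\varepsilon^2\le1/2$.

If $k=\tau$, then $Q_t\ge cK/\theta^2\ge K$, a contradiction. So $k>\tau$, and $Q_k\ge Q_{k-1}-1/2\ge K-1/2$. Therefore $Q_t\ge\max\{K-1,1\}\ge K/2$. ∎

### A.3 Proof of Theorem 2

Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(y)=y$ for $y\le1/4$ and $\psi(y)=0$ for $y\ge1$. Let $\phi(w)=\psi(\|w-w^*\|^2)$. Its gradient and Hessian are bounded in norm by absolute constants. Write $x=\|w_t-w^*\|=2L(w_t)$. There are three cases.

- If $x\le1/4$, then $cI\preceq P(w_t)\preceq CI$, and the step has length at most $1/4$. Expanding the square gives $\mathbb E_t\Delta\phi\ge-C\eta x+c\eta^2d$.
- If $1/4<x\le1$, then $\|P(w_t)\|\le C$. Taylor's theorem gives $\mathbb E_t\Delta\phi\ge-C\eta-C\eta^2d$.
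- If $x>1$, then $\phi(w_t)=0$, so $\Delta\phi\ge0$.

In the last two cases $L(w_t)\ge1/8$. Since $\eta d\le1$, in every case

$$\mathbb E_t\Delta\phi\ge c\eta^2d-C\eta\min\{L(w_t),1\}.$$

Sum over $t$, take expectations, and use $0\le\phi\le1$. ∎

### A.4 Proof of Theorem 3

Take $\delta=1/T$. Equation 6 holds for large $T$, so the conclusions of Appendices A.1 and A.2 hold with probability tending to one. Since $\tau\le C\Lambda/\eta=O(\sqrt T)$, we may assume $\tau\le T/4$. Now $K_*=d^{1-1/N}$, and our goal is

$$\eta\mathcal R_T\ge c\big(\Lambda+m+m^2/K_*\big).$$

**The first term.** By (I), $1/2<\|w_\tau\|\le2a_\tau^N$, so $a_\tau>1/2$. As $\alpha\le1/8$ and $\sigma/\gamma=4$, Equation 15 gives $A_\tau\ge\alpha+c$. It also gives $s_r\le CA_r^{N-1}$ for $r\le\tau$. Hence

$$\eta\mathcal R_T\ge\sum_{r<\tau}\frac{\Delta A_r}{s_r}\ge c\int_\alpha^{\alpha+c}x^{1-N}dx\ge c\Lambda.$$

**A reverse inequality.** For this loss, $\mathbb E_t\langle g_t,w_t-w^*\rangle=e_t$ and $\mathbb E_t\langle\xi_t,w_t-w^*\rangle^2=e_t^2$. Let $\lambda=c/\sqrt d$. Apply Lemma 1, from every starting time, to $X_t=\lambda s_t\langle\xi_t,w_t-w^*\rangle$, replaced by zero when (J) fails. Under (J) we have $|X_t|\le1$ and $\mathbb E_tX_t^2\le\lambda s_te_t$. Also $\eta\ell/\lambda\le1$ for large $T$. With probability tending to one, Equation 13 then gives, for all $k\in[\tau,T]$,

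$$2\eta\sum_{k\le t<T}s_te_t+1\ \ge\ Y_T-Y_k+c\sum_{k\le t<T}s_t(\Delta a_t)^2.\tag{27}$$

**The case $m\ge K_0K_*$.** Here $K_0=K_0(N)$ is a large constant. Let $k=\lceil T/2\rceil$ and $b=d^{-1/(2N)}$, so that $b^{N-1}=K_*^{-1/2}$. Equations 18 and 26 give $a_t\le Cb$ on $[k,T]$.

Put $p_t=\langle g_t,w_t\rangle^2$. Under (J), $p_t\le16d$ and $\mathbb E_tp_t\ge\|w_t\|^2/4\ge1/64$. Apply Lemma 1 to $-p_t/(32d)$, replaced by zero when (J) fails. It shows that $\sum_{k\le t<T}p_t\ge cT$ with probability tending to one.

On the other hand, $\eta^2T/b^2=m^2/K_*\ge1$, so Equations 24 and 25 give

$$\sum_{k\le t<T}\frac{p_t}{a_t^2}\le\frac{H}{\eta^2}\le\frac{CT}{b^2}.$$

For a small constant $c'$, the steps with $a_t\ge c'b$ must therefore carry at least half of $\sum_{k\le t<T}p_t$. On those steps $a_t\asymp b$, whence

$$\sum_{k\le t<T}s_t(\Delta a_t)^2\ge c\eta^2b^{N-3}T=c\sqrt m\,(m/K_*)^{3/2}.$$

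By Equations 18 and 19, $|Y_T-Y_k|\le C\sqrt m$. For large $K_0$, the last sum in Equation 27 dominates both this and the constant $1$. Dividing by $\max_{k\le t<T}s_t\le CK_*^{-1/2}$ gives $\eta\mathcal R_T\ge cm^2/K_*$. This also covers the term $m$.

**The case $m<K_0K_*$.** Now $m^2/K_*\le K_0m$, so it suffices to prove $\eta\mathcal R_T\ge cm$. If $m$ is bounded by a constant depending on $N$, this follows from the first term. Assume then that $m$ is large. Equation 26 gives $Q_T\ge cm$.

Every point with excess loss below $\gamma$ is within $1/2$ of $w^*$. By Equation 21, $\|w_T-w^*\|\le3/4$, so $\langle w_T,w^*\rangle\ge1/4$. Consequently $Y_T\ge c\sqrt{Q_T}-C$.

For a small constant $\theta$, let $k$ be the last time in $[\tau,T]$ with $Q_k\le\theta Q_T$. Such a time exists for large $m$, because $Q_\tau\le37$. Equation 18 gives $Y_k\le C\sqrt{\theta Q_T}$, and hence $Y_T-Y_k\ge c\sqrt{Q_T}$. Throughout $[k,T]$ we have $Q_t\ge\theta Q_T/2$, so $s_t\le C/\sqrt{Q_T}$. Equation 27 now yields $\eta\mathcal R_T\ge cQ_T\ge cm$. ∎
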